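# Learning Partially Observable Action Models: A Direct Correctness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Shahaf, Chang and Amir that their algorithm DAG-SLAF learns deterministic action models exactly under partial observability. The proof covers arbitrary initial knowledge, arbitrary observation formulas and conditional effects. The original argument passes through a time-indexed action theory, consequence finding, Craig interpolation and resolution. Ours uses none of these. Its only logical tool is that substituting into a formula and then evaluating gives the same result as evaluating the substituted parts first.

## 1 Introduction

An agent that sees only part of its world, and does not know what its actions do, must track states and action models together. The algorithm DAG-SLAF (Shahaf, Chang, & Amir 2006) stores all the candidates in one propositional formula with shared subformulas. The main theorem of that paper, its Theorem 3.2, says that this formula describes exactly the candidates that fit the agent's history.

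The original proof has three stages. It writes each action as a theory over two time slices. It identifies progression with finding the consequences of that theory in a restricted vocabulary, in a lemma whose proof is indicated through Craig interpolation. It then eliminates the earlier time slice by resolution and compares the result with the algorithm's output.

We compare the algorithm directly with the definition of the problem. The stored formulas describe a set of initial hypotheses and a map from these to current hypotheses. The belief state is the image of the set under the map. Each update either shrinks the set or composes the map with one transition. No variable is ever eliminated, so no theorem about elimination is needed, and soundness and completeness follow from the same equalities.

**Related Work** The problem was formulated in (Amir 2005). The consequence-finding approach is developed in detail in (Amir & Chang 2008, Lemma 3.1 and Theorem 3.3), where it is related to existential quantification. Companion papers treat relational schemas (Shahaf & Amir 2006) and filtering with circuits (Shahaf & Amir 2007). We recall their proofs as following the same approach, but have not rechecked their texts.

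Our technique is the standard one for symbolic execution (King 1976). There a program state is represented by a substitution and a path condition; correctness and completeness are treated formally in (de Boer & Bonsangue 2021). Representing a set of states as the range of a vector of Boolean functions is also standard in hardware verification (Coudert, Berthet, & Madre 1989). The update formula (2) below is a successor-state axiom in the sense of (Reiter 2001). We claim none of these ideas. Our contribution is to show that the substitution identity can replace all the logical machinery in the proof of this theorem. No result from the cited works is assumed.

## 2 The Learning and Filtering Problem

We begin with a small instance, and then recall the definitions used by Shahaf, Chang and Amir.

EXAMPLE A button has an unknown deterministic effect on a lamp. The agent does not know whether the lamp starts lit. It presses the button and sees light, then presses again and sees darkness.

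**Definition 2.1 (Transition System)** *Let $P$ be a finite set of fluents and $A$ a finite set of actions. A state is a set $s\subseteq P$, viewed as a truth assignment. A deterministic transition relation $R$ is a set of triples $\langle s,a,s'\rangle$ with at most one $s'$ for each $s$ and $a$.*

For now every subset of $P$ is a state. Restricted state spaces are treated after the proof.

**Definition 2.2 (Simultaneous Learning and Filtering)** *A transition belief state is a set $\rho$ of pairs $\langle s,R\rangle$. For an action $a$ and an observation $o$, which is any formula over $P$, put*

$$\mathit{SLAF}[a](\rho)=\{\langle s',R\rangle \mid \langle s,R\rangle\in\rho,\ \langle s,a,s'\rangle\in R\},$$

$$\mathit{SLAF}[o](\rho)=\{\langle s,R\rangle\in\rho \mid s\models o\}.$$

*The operator $\mathit{SLAF}[\langle a_i,o_i\rangle_{0<i\le t}]$ applies these for $a_1,o_1,\dots,a_t,o_t$ in order. For $t=0$ it is the identity.*

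EXAMPLE (CONT.) The second press shows that the button turns a lit lamp off. So the lamp did not start lit, and the first press turned it on. In every surviving pair the button toggles the lamp.

## 3 Update of Explanation Formulas

Fix a set $\mathcal G$ of consistent conjunctions of literals over $P$. It may contain all of them. The vocabulary $L^0$ has a proposition $a^F_G$, called a *rule*, for each action $a$, literal $F$ and $G\in\mathcal G$. The rule is read as "$a$ causes $F$ when $G$ holds". Let $L=P\cup L^0$.

**Definition 3.1 (Semantics of Rules)** *Given $R\subseteq L^0$, a state $s$ and an action $a$, the set of triggered effects is*

$$E=\{F \mid a^F_G\in R \text{ and } s\models G \text{ for some } G\}.$$

*We write $\langle s,a,s'\rangle\in R$ when $s'$ satisfies every literal of $E$ and agrees with $s$ on the fluents that $E$ does not mention.*

A rule set, viewed as an assignment to $L^0$, is *valid* if it satisfies

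$$\mathit{base}=\bigwedge_{a,F,G}\neg(a^F_G\wedge a^{\neg F}_G)\ \wedge \bigwedge_{a,F,\ G\models G'}(a^F_{G'}\to a^F_G).$$

From now on a *pair* $\langle s,R\rangle$ consists of a state and a valid rule set. It is thus an assignment to $L$.

The algorithm also uses fresh propositions $I=\{\mathit{init}_f\mid f\in P\}$. For a formula $\psi$ over $L\cup I$, let $\mathrm{Mod}(\psi)$ be the set of pairs that satisfy $\psi$ for some values of $I$.

**Algorithm Overview** (see Figure 1): The algorithm stores a formula $kb$ and one formula $\mathit{expl}_f$ for each fluent, all over $I\cup L^0$. For $\psi$ over $L$, let $\psi^*$ be the result of replacing each fluent $f$ by the current $\mathit{expl}_f$. Then $\psi^*$ is again over $I\cup L^0$. With the abbreviation $\mathit{Fire}(a,F)=\bigvee_G(a^F_G\wedge G)$, the updates use

$$\mathit{Poss}(a,f)=\neg\big(\mathit{Fire}(a,f)\wedge \mathit{Fire}(a,\neg f)\big),\tag{1}$$

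$$\mathit{SuccState}(a,f)=\mathit{Fire}(a,f)\vee\big(f\wedge\neg \mathit{Fire}(a,\neg f)\big).\tag{2}$$

> PROCEDURE DAG-SLAF($\langle a_i,o_i\rangle_{0<i\le t},\varphi$)
>
> 1. $\mathit{expl}_f:=\mathit{init}_f$ for all $f\in P$
> 2. $kb:=\varphi^*$
> 3. **for** $i=1,\dots,t$ **do**
> 4. $\qquad kb:=kb\wedge\big(\bigwedge_f \mathit{Poss}(a_i,f)\big)^*$
> 5. $\qquad \mathit{expl}_f:=\mathit{SuccState}(a_i,f)^*$ for all $f\in P$ simultaneously
> 6. $\qquad kb:=kb\wedge o_i^*$
> 7. **return** $\bigwedge_f(f\leftrightarrow \mathit{expl}_f)\wedge kb\wedge \mathit{base}$

Figure 1: *The algorithm of (Shahaf, Chang, & Amir 2006), with its subroutines inlined.*

Lines 4–5 are lines 1–6 of the original DAG-SLAF-STEP, which makes the assignment simultaneous by using temporary copies. Line 6 is its lines 7–8. The original subroutine ReplaceFluents substitutes one fluent at a time, throughout $kb$. This gives the same result as applying $*$ to the new conjunct, because neither the old $kb$ nor any $\mathit{expl}_f$ contains a fluent.

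**Correctness of the Algorithm:**

**Theorem 3.2 (Shahaf, Chang, & Amir 2006)** *For every formula $\varphi$ over $L$ and every sequence $\tau=\langle a_i,o_i\rangle_{0<i\le t}$,*

$$\mathrm{Mod}\big(\text{DAG-SLAF}(\tau,\varphi)\big)=\mathit{SLAF}[\tau]\big(\mathrm{Mod}(\varphi)\big).$$

INTUITION: Once $I$ and $L^0$ are given values, the algorithm simulates a single run. The formulas $\mathit{expl}_f$ hold its current state, and $kb$ records whether it has survived.

PROOF Call an assignment $m$ to $I\cup L^0$ a *seed* if $m\models \mathit{base}$. The currently stored formulas define a map $d$ from seeds to pairs, and a set $B$ of pairs:

$$d(m)=\big\langle\{f\mid m\models \mathit{expl}_f\},\ \{r\in L^0\mid m\models r\}\big\rangle,$$

$$B=\{d(m)\mid m\text{ is a seed},\ m\models kb\}.$$

A model of the formula in line 7 is precisely a seed $m\models kb$, extended by the fluent values of $d(m)$. So the left side of the theorem is the final value of $B$. We show that $B$ starts at $\mathrm{Mod}(\varphi)$ and then obeys Definition 2.2.

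For every seed $m$ and every formula $\psi$ over $L$,

$$m\models\psi^*\iff d(m)\models\psi.\tag{3}$$

This holds for atoms by the definition of $d$, and it is preserved by the Boolean connectives.

*Initialization.* After line 1, $d$ merely renames $\mathit{init}_f$ to $f$, so it maps the seeds onto all pairs. By (3), line 2 then gives $B=\mathrm{Mod}(\varphi)$.

*Filtering.* Conjoining $\psi^*$ to $kb$ leaves $d$ unchanged. By (3), it replaces $B$ with

$$\{d(m)\mid m\models kb,\ d(m)\models\psi\}=B\cap\mathrm{Mod}(\psi).\tag{4}$$

In particular, line 6 replaces $B$ with $\mathit{SLAF}[o_i](B)$.

*Progression.* Let $a=a_i$, let $\langle s,R\rangle$ be a pair, and let $E$ be as in Definition 3.1. The pair satisfies $\mathit{Fire}(a,F)$ iff $F\in E$. A successor $s'$ exists iff $E$ contains no two opposite literals, that is, iff the pair satisfies $\bigwedge_f\mathit{Poss}(a,f)$. By (4), line 4 therefore keeps exactly the pairs of $B$ that have a successor.

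That successor contains $f$ iff either $f\in E$, or $f\in s$ and $\neg f\notin E$. Equivalently,

$$s'=\{f\mid\langle s,R\rangle\models \mathit{SuccState}(a,f)\}.$$

By (3), line 5 changes $d(m)$ from $\langle s,R\rangle$ to $\langle s',R\rangle$ for each seed $m\models kb$, and it leaves $kb$ unchanged. Hence lines 4–5 together replace $B$ with $\mathit{SLAF}[a_i](B)$.

Induction on $i$ completes the proof. ∎

**Scope of the Statement** The original statement leaves some conventions implicit. We explain why ours lose nothing.

*Satisfaction and validity.* For $t=0$ and $\varphi=\top$, the output is $\bigwedge_f(f\leftrightarrow\mathit{init}_f)\wedge\mathit{base}$. Already in this case the theorem requires that $I$ be read existentially and that $R$ range over valid rule sets.

*Rule sets and relations.* Different rule sets may induce the same transition relation. The operators of Definition 2.2 never alter $R$ and consult only its induced relation. So they commute with replacing each rule set by its relation, and the theorem also holds for pairs of states and relations.

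*Restricted state spaces.* The original definitions allow a state space $S\subseteq \mathrm{Pow}(P)$. Suppose $\varphi$ describes a belief state over $S$, so that each of its pairs has $s\in S$ and rules that lead from $S$ into $S$. Then no run leaves $S$, and the theorem applies unchanged. If $S$ is instead an extra constraint, it must be supplied to the algorithm, which otherwise never sees it. To do so, conjoin a formula defining $S$ to $\varphi$ and to every $o_i$. By the theorem, this removes exactly the runs that visit a state outside $S$.

COMPLEXITY The original bound for the DAG representation follows by counting. Let $n=|P|$ and $n,k,t\ge1$, and suppose every $G\in\mathcal G$ has at most $k$ literals. Then $|\mathcal G|\le\sum_{j\le k}(2n)^j\le2(2n)^k$, so formulas (1) and (2) have size $O(k(2n)^k)$.

Building $\psi^*$ costs $O(|\psi|)$, since each occurrence of a fluent becomes a pointer to an existing node. Iteration $i$ therefore costs $O(k(2n)^{k+1}+|o_i|)$. The total time and space are

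$$O\Big(|\varphi|+\sum_i|o_i|+tk(2n)^{k+1}\Big).$$

As in the original bound, this does not count the fixed formula $\mathit{base}$, which is independent of $\varphi$ and $\tau$ and is attached by one pointer.

## 4 Conclusion

The exactness of DAG-SLAF follows from the substitution identity (3), once its belief state is viewed as an image of the surviving initial hypotheses. Determinism is what lets a single map $d$ describe all the runs. The particular rule language enters only in checking that (1) and (2) describe one transition. The same proof therefore applies to any propositional encoding of deterministic action models that has formulas for executability and for the next value of each fluent.
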